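\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Global Identifiability of Dynamical Networks with Unknown Uncorrelated Disturbances Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networks with a known graph whose edges carry unknown, nonzero, stable rational transfer functions of arbitrary order. Such a network is \emph{globally identifiable} if the transfer matrix from the excited to the measured nodes and the spectrum of the measured noise determine all these functions, whatever their values. When every node is excited, van Waarde, Tesi and Camlibel characterized this property by a polynomial time graph test. We prove that the property is \emph{undecidable} if a single node is left unexcited and the node disturbances are mutually uncorrelated with unknown spectra. Hence no checkable topological condition is necessary and sufficient in that setting. For one unexcited node we also treat two neighbouring cases. If the uncorrelated disturbances have known spectra, we give an exact polynomial time graph test. If the disturbances may be arbitrarily correlated, the problem is decidable, and for acyclic graphs it is complete for the universal theory of the reals. Finally, even with all nodes excited, it is undecidable whether the transfer functions and the spectra of uncorrelated disturbances are jointly identifiable.
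\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} dynamical network is a directed graph whose nodes are signals and whose edges are transfer functions, also called modules. Before collecting data, one would like to know whether a given choice of excited and measured nodes determines the modules. At that stage only the graph is known, so one looks for conditions on the graph.

Such conditions are available when all nodes are excited. Hendrickx, Gevers and Bazanella \cite{HGB} characterized \emph{generic} identifiability, which concerns almost all values of the modules. Van Waarde, Tesi and Camlibel \cite{WTC} characterized \emph{global} identifiability, which concerns all values. Their condition uses the graph simplification process and can be checked in polynomial time.

It is rarely possible to excite every node, and much later work aims to remove this assumption. There are necessary conditions and results for special graphs \cite{BGH,CSLV}. There is also a rank test for generic local identifiability \cite{LH}, a property that is strictly weaker than generic identifiability \cite{Hansson}. When excitations are missing, the disturbances become a useful source of information. The standard definition of identifiability therefore includes the spectrum of the measured noise \cite{WVD,SCV}. For this definition, Shi, Cheng and Van den Hof \cite{SCV} gave sufficient graph conditions for global identifiability of a module. To our knowledge, no necessary and sufficient condition is known for general graphs with partial excitation and measurement.

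We show that for uncorrelated disturbances with unknown spectra there is no such condition that an algorithm can check. As in \cite{WTC}, modules are nonzero and their orders are not bounded. We also assume stability, so that spectra exist. Our contributions are as follows.
\begin{enumerate}
\item For uncorrelated disturbances with unknown spectra, global identifiability is undecidable, even if only one node is unexcited (Theorem~\ref{thm:main}). The input is just the graph and the two node sets. The result also holds for white disturbances with unknown variances and for strictly proper modules.
\item If the spectra of the uncorrelated disturbances must be identified too, the problem is undecidable even when all nodes are excited (Theorem~\ref{thm:joint}).
\item For one unexcited node and uncorrelated disturbances with \emph{known} spectra, graph simplification gives an exact polynomial time test (Theorem~\ref{thm:known}).
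\item For arbitrarily correlated disturbances the problem is decidable, and it is $\forall\R$-complete for acyclic graphs with one unexcited node. On general graphs it becomes undecidable again if the modules are restricted to strictly causal finite impulse responses (Theorem~\ref{thm:corr}).
\end{enumerate}

The proofs build on several earlier ideas. We encode arithmetic by vanishing determinants, in the tradition of von Staudt and Mn\"ev \cite{Mnev}. A $\forall\R$-completeness result for identifiability of hidden Markov models appears in \cite{ZJ}. We represent integers by points of a twisted elliptic curve, as Denef \cite{Denef} did to prove that polynomial equations over $\R(z)$ are undecidable. His theorem does not apply here, because it needs $z$ as a coefficient and a graph cannot name any particular transfer function. Pheidas and Zahidi \cite{PZ} overcame the corresponding obstacle for polynomial rings with a predicate for nonconstant elements, and our result on finite impulse responses is a network counterpart of their theorem. For rational modules we use a different mechanism. The noise spectrum forces a certain ratio of modules to be all-pass, and we show that any nonconstant stable all-pass function can take over the role of $z$.

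Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} formulates the problem. Known spectra are treated in Section~\ref{sec:rank}. Section~\ref{sec:encoding} turns equations into graphs, and Section~\ref{sec:main} uses this to prove undecidability. Section~\ref{sec:comparison} compares these results with the case in which the spectrum gives no information. We conclude in Section~\ref{sec:conclusions}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Rational functions and spectra}
Let $\R(z)$ be the field of real rational functions and put $\zeta:=z^{-1}$. A function is \emph{stable} if it has no poles in $|z|\ge1$, including $z=\infty$. The strictly causal finite impulse responses form the set $\F:=\zeta\R[\zeta]$. Any finite list of rational functions can be brought into $\F$ by multiplication with a common nonzero element of $\F$.

For a rational matrix $A$ we write $A^*(z):=A(1/z)^\top$. A scalar function $b$ is \emph{all-pass} if $bb^*=1$. A \emph{spectrum} is a rational matrix $\Phi=\Phi^*$ that is finite and positive definite on the unit circle. It is \emph{white} if it is constant. Rows and columns are indexed by nodes. We write $A_{\mc W,\mc U}$ for the submatrix with rows $\mc W$ and columns $\mc U$, and $e_k$ for the unit vector of node $k$.

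\subsection{Graph theory}
Graphs $\mc G=(\mc V,\mc E)$ are directed and simple. The out-neighbours of $i$ form the set $\mc N_i^+$, and $i$ is a \emph{sink} if this set is empty.

For $\mc U,\mc W\subseteq\mc V$, the graph simplification process of \cite{WTC} alternates two moves for as long as either has an effect. The first deletes the edges leaving $\mc W$. The second takes a node of $\mc W\setminus\mc U$ with exactly one in-neighbour reachable from $\mc U$, and exchanges it in $\mc W$ for that in-neighbour. Nodes of $\mc U$ count as reachable. We write $\mc D_{\mc U}(\mc W)$ for any final value of $\mc W$. Such a set can be computed in polynomial time.

\subsection{Decision problems}
By the negative solution of Hilbert's tenth problem, no algorithm decides whether a multivariate integer polynomial has an integer root \cite{Mat}. In contrast, first-order statements about the real field are decidable \cite{Tarski}. The class $\exists\R$ consists of the problems that reduce in polynomial time to existential statements of this kind, and $\forall\R$ consists of their complements. The class $\forall\R$ contains coNP. Real solvability of systems of equations of the forms
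\begin{equation}\label{eq:etr}
y_i=1,\qquad y_i+y_j=y_k,\qquad y_iy_j=y_k
\end{equation}
is $\exists\R$-complete, see e.g.\ \cite{SS}.

\section{Problem statement and motivation}\label{sec:problem}

Let $\mc B\subseteq\mc V$ be the excited nodes and $\mc C\subseteq\mc V$ the measured nodes. Let $B$ consist of the columns of the identity matrix indexed by $\mc B$, and $C$ of the rows indexed by $\mc C$. With $q$ the forward shift, the network is
\[
w(t)=G(q)w(t)+Br(t)+v(t),\qquad y(t)=Cw(t).
\]
The excitation $r$ is known. The disturbance $v$ is an unmeasured stationary process with spectrum $\Phi$, uncorrelated with $r$. We put $T:=(I-G)^{-1}$ and $X:=CT$, and write $X_i$ for column $i$ of $X$. The matrix $G$ is \emph{admissible} if it has the following properties.
\begin{enumerate}[label=\textbf{P\arabic*.}]
\item Its entries are proper real rational functions.
\item $G_{ji}\neq0$ exactly when $(i,j)\in\mc E$.
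\item All principal minors of $I-G(\infty)$ are nonzero.
\item The entries of $G$ and $T$ are stable.
\end{enumerate}
Properties P1--P3 are those of \cite{WTC}, and P4 is the stability assumption of \cite{SCV}. The first and second moments of the signals provide the two matrices
\[
XB\qquad\text{and}\qquad X\Phi X^*,
\]
which we call the \emph{data} of the model $(G,\Phi)$. Quantities belonging to a second model carry a bar.

\begin{definition}\label{def:id}
Let $\mc S$ be a set of spectra. The network $(\mc G,\mc B,\mc C)$ is \emph{(globally) identifiable for $\mc S$} if any two models $(G,\Phi)$ and $(\bar G,\bar\Phi)$ with admissible $G,\bar G$, with $\Phi,\bar\Phi\in\mc S$ and with equal data satisfy $G=\bar G$. It is \emph{jointly identifiable} if they also satisfy $\Phi=\bar\Phi$.
\end{definition}

The set $\mc S$ expresses what is known about the disturbances. We consider a single known diagonal spectrum, the set $\mc S_{\rm diag}$ of all diagonal spectra, and the set $\mc S_{\rm all}$ of all spectra. The entries of a diagonal spectrum are denoted by $\phi_i$.

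\begin{remark}\label{rem:eval}
If $G$ satisfies P1--P3, then the constant matrix $G(z_0)$ is admissible for all large real $z_0$. For $\mc B=\mc V$ and nonempty $\mc S$, identifiability in the sense of Definition~\ref{def:id} is therefore the property characterized in \cite{WTC}.
\end{remark}

\begin{example}\label{ex:conf}
Take the edges $(a,u)$, $(u,c)$, $(a,c)$, with $\mc B=\{a,c\}$ and $\mc C=\{u,c\}$. The matrix $XB$ reveals only $G_{ua}$ and $G_{ca}+G_{cu}G_{ua}$. If $\Phi$ is diagonal and known, we can subtract the contributions of $a$ and $c$ from $X\Phi X^*$ and read off $G_{cu}$. If $\Phi$ is unknown, this fails. The two choices
\[
(G_{ua},G_{cu},G_{ca};\phi_a,\phi_u,\phi_c)=(1,2,-1;1,2,3)\quad\text{and}\quad(1,3,-2;2,1,1)
\]
have the same data. Measuring $a$ as well reveals $\phi_a$ and restores identifiability for $\mc S_{\rm diag}$.
\end{example}

\begin{problem}
For each of the three kinds of prior knowledge, can identifiability be decided from $(\mc G,\mc B,\mc C)$, and at what cost?
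\end{problem}

\section{Rank conditions and known spectra}\label{sec:rank}

We will use the main result of \cite{WTC}.

\begin{proposition}[{\cite[Theorem 1]{WTC}}]\label{prop:wtc}
The matrix $T_{\mc W,\mc U}$ has full column rank over $\R(z)$ for all $G$ satisfying P1--P3 if and only if $\mc U\subseteq\mc D_{\mc U}(\mc W)$.
\end{proposition}

The next lemma describes models with equal data when one node is unexcited.

\begin{lemma}\label{lem:basic}
Let $\mc B=\mc V\setminus\{u\}$, let $G,\bar G$ be admissible and put $\Delta:=\bar G-G$. Then $XB=\bar XB$ if and only if some rational vector $\xi$ satisfies
\begin{align}
\xi&=\sum_{j\in\mc N_u^+}\Delta_{ju}X_j,\label{eq:u}\\
0&=\bar G_{ui}\,\xi+\sum_{j\in\mc N_i^+}\Delta_{ji}X_j\qquad\text{for all }i\ne u.\label{eq:i}
\end{align}
In that case $\bar X_u=X_u+\xi$, and diagonal spectra $\Phi,\bar\Phi$ give equal data if and only if
\begin{equation}\label{eq:spec}
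\bar\phi_u\bar X_u\bar X_u^*-\phi_uX_uX_u^*=\sum_{i\ne u}\psi_iX_iX_i^*,\qquad\psi_i:=\phi_i-\bar\phi_i.
\end{equation}
\end{lemma}

\begin{proof}
The equality $XB=\bar XB$ means that $\bar X=X+\xi e_u^\top$ for some $\xi$, that is, $(X+\xi e_u^\top)(I-\bar G)=C$. Subtract $X(I-G)=C$ and read the result column by column to get \eqref{eq:u} and \eqref{eq:i}. Equation \eqref{eq:spec} follows from $X\Phi X^*=\sum_i\phi_iX_iX_i^*$.
\end{proof}

\begin{theorem}\label{thm:known}
Let $\mc B=\mc V\setminus\{u\}$ and let $\Phi$ be a known diagonal spectrum. Put $\mc U_i:=\mc N_i^+$ for $i\ne u$. Put $\mc U_u:=\mc N_u^+\cup\{u\}$, unless $u$ is isolated, in which case $\mc U_u:=\emptyset$. The network is identifiable for $\{\Phi\}$ if and only if $\mc U_i\subseteq\mc D_{\mc U_i}(\mc C)$ for all $i\in\mc V$.
\end{theorem}

\begin{proof}
Suppose that the condition holds and that two models have equal data. By Proposition~\ref{prop:wtc}, the columns $X_j$ with $j\in\mc U_i$ are independent for each $i$. If $u$ is isolated, then $\xi=0$ by \eqref{eq:u}. Otherwise $X_u\ne0$, and \eqref{eq:spec} gives $\bar X_u\bar X_u^*=X_uX_u^*$. Thus $\bar X_u$, and hence $\xi$, is a multiple of $X_u$. Equation \eqref{eq:u} again yields $\xi=0$. Now \eqref{eq:u} and \eqref{eq:i} give $\Delta=0$.

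Conversely, suppose that the condition fails at $i$. By Proposition~\ref{prop:wtc} and Remark~\ref{rem:eval}, there are a constant admissible $G$ and a real vector $\delta\ne0$ supported on $\mc U_i$ with $X\delta=0$. If $\delta$ is supported on $\mc N_i^+$, then $\bar G:=G+\varepsilon\delta e_i^\top$ is admissible for small $\varepsilon\neq0$, and $\bar X=X$.

In the remaining case $i=u$ is not isolated, and we may scale $\delta$ so that $\delta_u=-2$. Put $D:=I-2e_ue_u^\top$. It suffices to find admissible $G\ne\bar G$ with $\bar X=XD$. If $u\notin\mc C$, take $\bar G=DGD$. If $u\in\mc C$, define $\bar G$ by
\[
D(I-\bar G)=I-G+\delta e_u^\top.
\]
Thus $\bar G_{uj}=-G_{uj}$ and $\bar G_{ju}=G_{ju}-\delta_j$ for $j\ne u$, and the other entries are unchanged. The vector $x:=T\delta$ has $Cx=0$, so $x_u=0$. Hence $(I-G)x=\delta$ remains true if we change the numbers $G_{ju}$ for $j\in\mc N_u^+$. Each principal minor of $I-G$ or $I-\bar G$ is a polynomial in these numbers. It is not the zero polynomial: when column $u$ of $G$, respectively $\bar G$, vanishes, it equals $1$ or a principal minor of the original $I-G$. A generic choice therefore makes both matrices admissible. Then $X\delta=0$ gives $XD(I-\bar G)=C$, so $\bar X=XD$. Finally $X_{uu}=T_{uu}\ne0$ by P3, so $\bar X\ne X$ and $\bar G\ne G$.
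\end{proof}

\section{Encoding equations in a graph}\label{sec:encoding}

We now build networks that lose identifiability only when their modules solve a prescribed system of equations. We first bring the equations into a convenient form.

\begin{definition}
A \emph{system} $\Sigma$ consists of unknowns $x_0,x_1,\dots,x_N$, a set $\mc L\subseteq\{2,\dots,N\}$ of \emph{marked} indices, and constraints of the forms
\[
\text{(E)}\ \ x_i=x_j,\qquad\text{(A)}\ \ x_i+x_j=x_k,\qquad\text{(M)}\ \ x_ix_j=x_kx_l.
\]
The indices within a constraint are distinct, and $0$ and $1$ occur only in constraints (E). A \emph{solution} assigns nonzero elements of $\R(z)$ to the unknowns so that $x_0=1$ and all constraints hold. It is \emph{standard} if $x_1=\zeta^2$ and every marked unknown lies in $\zeta^2\R[\zeta]$ and has modulus less than one on $|z|\ge1$.
\end{definition}

\begin{lemma}\label{lem:normal}
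Consider finitely many polynomial equations with integer coefficients in an unknown $b$, some marked unknowns, and some further unknowns. One can compute a system $\Sigma$, with $x_1=b$ and the same marked unknowns, that has the following property. Nonzero values of $b$ and of the marked unknowns extend to a solution of the equations in $\R(z)$ if and only if they extend to a solution of $\Sigma$. For equations of the forms \eqref{eq:etr}, the computation takes polynomial time.
\end{lemma}

\begin{proof}
Write each further unknown as a difference of two nonzero unknowns. Expand and rearrange, so that each equation equates two sums of monomials with coefficient one, using $x_0$ for the constant monomial. Add a fresh unknown $t$ to both sides. Introduce unknowns for the partial products in the monomials and for the partial sums starting from $t$. The products are nonzero, and so are the sums for all but finitely many $t$. Write each product relation $y_1y_2=y_3$ as $y_1y_2=y_3x_0$. Finally, drop trivial equalities and replace each occurrence of an unknown in a constraint (A) or (M) by a fresh copy, tied to it by a constraint (E).
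\end{proof}

\subsection{The core}
A \emph{probe} $\sigma=(\mc J_\sigma,\mc Z_\sigma)$ is a new node with an edge to each node in $\mc J_\sigma$, together with a set $\mc Z_\sigma$ of sinks. We call it \emph{silent} if $T_{k\sigma}=0$ for all $k\in\mc Z_\sigma$. This means that the modules $G_{j\sigma}$, $j\in\mc J_\sigma$, form a kernel vector of $T_{\mc Z_\sigma,\mc J_\sigma}$. If this matrix is $2\times2$ and has no zero entry, the probe can be made silent exactly when the matrix is singular.

The \emph{core} of $\Sigma$ has two sinks $d_1,d_2$ and a \emph{variable node} $[i]$ for each unknown $x_i$, with edges to $d_1$ and $d_2$. We write $h:=[0]$ and $m:=[1]$. The following parts are added, each with its own new nodes.
\begin{itemize}
\item For a constraint (E), add the probe $(\{[i],[j]\},\{d_1,d_2\})$.
\item For a constraint (A), add a sink $o_1$ with in-neighbours $[i],[k]$, a sink $o_2$ with in-neighbours $[j],[k]$, and the probes
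\[
(\{[i],[k]\},\{d_2,o_1\}),\quad(\{[j],[k]\},\{d_2,o_2\}),\quad(\{[i],[j],[k]\},\{d_1,o_1,o_2\}).
\]
\item For a constraint (M), add a sink $o$ with in-neighbours $[i],[j],[k],[l]$ and the probes
\[
(\{[i],[k]\},\{d_1,o\}),\quad(\{[j],[l]\},\{d_1,o\}),\quad(\{[i],[l]\},\{d_2,o\}),\quad(\{[j],[k]\},\{d_2,o\}).
\]
\item For $i\in\mc L$, add two \emph{loop nodes} $p,\hat p$, the edges $(p,\hat p)$, $(\hat p,p)$, $(p,d_1)$, $(\hat p,d_2)$, and the probes
\[
(\{p,h\},\{d_1,d_2\}),\quad(\{\hat p,[i]\},\{d_1,d_2\}).
\]
The product $G_{p\hat p}G_{\hat pp}$ is the \emph{loop gain} of $i$.
\item Add the two probes $\sigma_1:=(\{h,m\},\{d_1\})$ and $\sigma_2:=(\{h,m\},\{d_2\})$.
\end{itemize}
The unknowns are represented by the ratios $\ell_i:=G_{d_1[i]}/G_{d_2[i]}$.

\begin{lemma}\label{lem:core}
\begin{enumerate}[label=(\alph*)]
\item If $G$ satisfies P1--P3 on the core and all probes are silent, then $x_i:=\ell_i/\ell_0$ is a solution of $\Sigma$, and each marked unknown equals its loop gain.
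\item Every standard solution arises in this way from nonzero modules in $\F$ with $G_{d_1h}=G_{d_2h}=G_{d_2m}=\zeta$ and $G_{d_1m}=\zeta^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide column $[i]$ of $T$ by $G_{d_2[i]}$. On the variable nodes, row $d_1$ then has entries $\ell_i$ and row $d_2$ has entries $1$. The probe for (E) can be made silent exactly when $\ell_i=\ell_j$.

For (A), the first two probes can be made silent exactly when rows $o_1$ and $o_2$ are multiples of $(1,0,1)$ and $(0,1,1)$ on the columns $[i],[j],[k]$. The common kernel of these rows is spanned by $(1,1,-1)$. The third probe can then be made silent exactly when $\ell_i+\ell_j=\ell_k$.

For (M), let $t_i,t_j,t_k,t_l$ be the entries of row $o$. The four probes require
\[
t_i/t_k=\ell_i/\ell_k,\qquad t_l/t_j=\ell_l/\ell_j,\qquad t_i=t_l,\qquad t_j=t_k.
\]
Nonzero entries with these properties exist exactly when $\ell_i\ell_j=\ell_k\ell_l$.

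For a loop with gain $L$ we have
\[
T_{\{d_1,d_2\},\{p,\hat p\}}=\frac1{1-L}\begin{pmatrix}G_{d_1p}&G_{d_1p}G_{p\hat p}\\G_{d_2\hat p}G_{\hat pp}&G_{d_2\hat p}\end{pmatrix}.
\]
Its two probes thus require $\ell_0=G_{d_1p}/(G_{d_2\hat p}G_{\hat pp})$ and $\ell_i=L\ell_0$. The constraints are homogeneous, so (a) follows.

For (b), write each $x_i$ as a quotient $G_{d_1[i]}/G_{d_2[i]}$ of elements of $\F$, with the stated values for $h$ and $m$. For the loop of $i$ take $G_{\hat pp}=G_{d_2\hat p}=\zeta$, $G_{d_1p}=\zeta^2$ and $G_{p\hat p}=x_i/\zeta$. Choose the modules entering the sinks $o,o_1,o_2$, and then those leaving the probes, as described above. Each such group may be multiplied by a common factor, so it can be taken in $\F$. The probes $\sigma_1,\sigma_2$ can always be made silent.
\end{proof}

\subsection{The network}
We extend the core to a graph $\mc G(\Sigma)$ in five steps.
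\begin{enumerate}
\item Add sinks $c_0,\dots,c_4$. Add edges from $h$ to $c_1,\dots,c_4$, from $m$ to $c_0$, and from each probe $\sigma$ with $m\notin\mc J_\sigma$ to $c_0$.
\item Let $\mc I$ consist of the probes, the loop nodes and the variable nodes other than $h$. For each $i\in\mc I$, add two sinks $i',i''$ and the edges $(i,i')$, $(i,i'')$.
\item Add a node $u$ with edges to $c_0,\dots,c_4$, and a node $a$ with edges to $u,c_0,\dots,c_4$.
\item Put $\mc K:=\{c_0,\dots,c_4,d_1,d_2\}$. For each two-element subset of $\mc K$ other than $\{c_1,c_2\}$ and $\{c_3,c_4\}$, add two \emph{masks}. A mask is a new node with an edge to each of the two elements.
\item For each probe put $\mc W_\sigma:=\mc Z_\sigma\cup\{c_0\}$. Enlarge $\mc W_{\sigma_1}$ by $c_1,c_2$ and $\mc W_{\sigma_2}$ by $c_3,c_4$. For each probe, add a \emph{test node} $\tau_\sigma$ with edges to $u$, to $\sigma$, and to every sink outside $\mc W_\sigma$.
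\end{enumerate}
All nodes except $u$ are excited. The measured nodes are $u$, the test nodes and all sinks.

The idea is that any probe that is not silent lets its test node expose the module $G_{c_0u}$. If all probes are silent, the noise at $u$ could still expose this module. The node $a$ can hide it as in Example~\ref{ex:conf}, but only if $x_1$ is all-pass.

We record three facts, valid for every admissible $G$. First, no path leaves the core and returns to it, so Lemma~\ref{lem:core} still applies. Second, each probe has exactly one path to $c_0$, and this path meets no cycle. Hence
\begin{equation}\label{eq:c0}
X_{c_0\sigma}\ne0\qquad\text{for every probe }\sigma.
\end{equation}
Third,
\begin{equation}\label{eq:indep}
\text{the columns }X_j,\ j\in\mc N_i^+,\text{ are independent for every node }i.
\end{equation}
To see this, note that $X_k=e_k$ for a sink $k$. In a linear relation among these columns it therefore suffices to eliminate the nodes that are not sinks. If $i$ is a probe or a loop node, row $j'$ eliminates $j\ne h$ and row $c_1$ eliminates $h$. If $i=a$, row $u$ eliminates $u$. If $i=\tau_\sigma$, row $u$ eliminates $u$, after which row $c_0$ eliminates $\sigma$. All other nodes have only sinks as out-neighbours. By \eqref{eq:indep}, the network is identifiable once $u$ is excited too.

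\begin{lemma}\label{lem:sound}
Let $G\ne\bar G$ be admissible for $\mc G(\Sigma)$, with $XB=\bar XB$.
\begin{enumerate}[label=(\alph*)]
\item All probes are silent for $G$, so $x_i=\ell_i/\ell_0$ solves $\Sigma$.
\item If moreover $X\Phi X^*=\bar X\bar\Phi\bar X^*$ for some $\Phi,\bar\Phi\in\mc S_{\rm diag}$, then $x_1x_1^*=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:u}, the vector $\xi$ is supported on $c_0,\dots,c_4$. Apply \eqref{eq:i} to $\tau=\tau_\sigma$. Row $u$ gives $\Delta_{u\tau}=0$, and the rows in $\mc W_\sigma$ then give
\begin{equation}\label{eq:test}
G_{u\tau}\xi_k+\Delta_{\sigma\tau}X_{k\sigma}=0\qquad(k\in\mc W_\sigma).
\end{equation}
Using $k=c_0$ and \eqref{eq:c0} to eliminate $\Delta_{\sigma\tau}$, we obtain
\begin{equation}\label{eq:prop}
\xi_k=\xi_{c_0}X_{k\sigma}/X_{c_0\sigma}\qquad(k\in\mc W_\sigma).
\end{equation}
If $\xi_{c_0}=0$, then \eqref{eq:prop} for $\sigma_1$ and $\sigma_2$ gives $\xi=0$. Then $\Delta=0$ by \eqref{eq:u}, \eqref{eq:i} and \eqref{eq:indep}, a contradiction. Thus $\xi_{c_0}\ne0$. As $\xi$ vanishes on $\mc Z_\sigma$, equation \eqref{eq:prop} shows that $\sigma$ is silent.

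(b) Silence of $\sigma_\nu$ means that $G_{d_\nu h}G_{h\sigma_\nu}+G_{d_\nu m}G_{m\sigma_\nu}=0$. The remaining rows of \eqref{eq:prop} therefore read
\begin{equation}\label{eq:rho}
\xi_k=\rho_\nu G_{kh}\quad(k\in\{c_{2\nu-1},c_{2\nu}\}),\qquad
\rho_\nu:=-\frac{\xi_{c_0}G_{d_\nu m}}{G_{c_0m}G_{d_\nu h}},\qquad\nu=1,2.
\end{equation}
Since $\rho_1/\rho_2=x_1$, we must show that $\rho_1\rho_1^*=\rho_2\rho_2^*$.

Consider \eqref{eq:spec}. A test node $\tau$ is measured and has no incoming edge, so entry $(\tau,\tau)$ gives $\psi_\tau=0$. Apart from test nodes, only nodes of $\mc I$ reach both a sink $i'$ and a sink $j''$. The block of entries $(i',j'')$ thus gives
\[
D_1\,T_{\mc I,\mc I}\operatorname{diag}(\psi_i)_{i\in\mc I}\,T_{\mc I,\mc I}^*\,D_2^*=0,
\]
where $D_1=\operatorname{diag}(G_{i'i})$ and $D_2=\operatorname{diag}(G_{i''i})$. No path leaves $\mc I$ and returns, so $T_{\mc I,\mc I}=(I-G_{\mc I,\mc I})^{-1}$ is nonsingular. Hence $\psi_i=0$ on $\mc I$. Only $a$, $h$, the masks and the sinks remain on the right of \eqref{eq:spec}.

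Put $Q:=I-(X_u-e_u)e_u^\top$. This matrix sends $X_u$ to $e_u$ and fixes every vector whose entry $u$ is zero. We have $QX_a=G_{ua}(e_u+\beta)$, where $\beta_k=G_{ka}/G_{ua}$ on $c_0,\dots,c_4$ and $\beta$ is zero elsewhere. Multiply \eqref{eq:spec} by $Q$ on the left and by $Q^*$ on the right. With $\gamma:=\psi_aG_{ua}G_{ua}^*$ we get
\[
\bar\phi_u(e_u+\xi)(e_u+\xi)^*-\phi_ue_ue_u^\top=\gamma(e_u+\beta)(e_u+\beta)^*+\psi_hX_hX_h^*+M.
\]
Here $M$ collects the masks and sinks. It vanishes in column $u$ and in the entries $(c_1,c_2)$ and $(c_3,c_4)$.

Column $u$ gives $\bar\phi_u\xi=\gamma\beta$. So $\gamma\ne0$ and $\beta=\mu\xi$, where $\mu:=\bar\phi_u/\gamma$ satisfies $\mu^*=\mu$. Next, \eqref{eq:i} for $i=a$ gives $\Delta_{ua}=0$ and
\[
\bar G_{c_0a}=G_{c_0a}-G_{ua}\xi_{c_0}=(\mu-1)G_{ua}\xi_{c_0}.
\]
By P2 we have $\mu\ne1$. Finally, substitute \eqref{eq:rho} in the entries $(c_1,c_2)$ and $(c_3,c_4)$ and cancel the modules leaving $h$. This yields
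\[
\bar\phi_u(1-\mu)\rho_1\rho_1^*=\psi_h=\bar\phi_u(1-\mu)\rho_2\rho_2^*,
\]
which proves (b).
\end{proof}

\begin{lemma}\label{lem:complete}
If $\Sigma$ has a standard solution, then $\mc G(\Sigma)$ has two admissible models with modules in $\F$, white diagonal spectra, equal data and $G_{c_0u}\ne\bar G_{c_0u}$.
\end{lemma}

\begin{proof}
Choose the core modules by Lemma~\ref{lem:core}(b), and give the edges of Steps 1 and 2 the module $\zeta$. The matrices $G$ and $\bar G$ will differ only on edges leaving $u$, $a$ and the test nodes. Let $\xi$ be supported on $c_0,\dots,c_4$, with values
\[
(\xi_{c_0},\dots,\xi_{c_4})=(-\zeta,\ \zeta^3,\ \zeta^3,\ \zeta,\ \zeta).
\]
Then \eqref{eq:rho} holds with $\rho_1=\zeta^2$ and $\rho_2=1$. Since all probes are silent, \eqref{eq:prop} holds for every probe. For $k\in\{c_0,\dots,c_4\}$ set
\[
G_{ku}=2\zeta,\quad\bar G_{ku}=2\zeta+\xi_k,\quad G_{ua}=\bar G_{ua}=\zeta,\quad G_{ka}=-\zeta\xi_k,\quad\bar G_{ka}=-2\zeta\xi_k.
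\]
This gives \eqref{eq:u}, and \eqref{eq:i} for $i=a$. For $\tau=\tau_\sigma$ set $\Delta_{u\tau}=0$ and
\[
\Delta_{\sigma\tau}=-G_{u\tau}\xi_{c_0}/X_{c_0\sigma},\qquad
\Delta_{k\tau}=-G_{u\tau}\xi_k-\Delta_{\sigma\tau}X_{k\sigma}\quad\text{for sinks }k\notin\mc W_\sigma.
\]
By \eqref{eq:prop}, equation \eqref{eq:i} holds for $i=\tau$. These differences are fixed rational multiples of $G_{u\tau}$, so a suitable nonzero $G_{u\tau}\in\F$ puts all of them in $\F$. Choose each other module $G_{j\tau}$ in $\{\zeta,2\zeta\}$ so that $\bar G_{j\tau}\ne0$.

For the spectra take $\bar\phi_u=1$, $\phi_u=2$, $\psi_a=-1$ and $\psi_h=2$. Take $\psi_i=0$ on $\mc I$ and on the test nodes. Since $X_a=\zeta(X_u-\xi)$ and
\[
(X_u+\xi)(X_u+\xi)^*+(X_u-\xi)(X_u-\xi)^*-2X_uX_u^*=2\xi\xi^*,
\]
equation \eqref{eq:spec} asks the masks and sinks to contribute $2\xi\xi^*-2X_hX_h^*$. This matrix is supported on $\mc K\times\mc K$. Its diagonal is constant, and its entries $(c_1,c_2)$ and $(c_3,c_4)$ vanish. Each other entry is a sum of at most two real multiples of integer powers of $z$. A mask with modules $\zeta^i,\zeta^j$ to $k,l$ and constant $\psi$ contributes $\psi z^{j-i}$ at $(k,l)$, $\psi z^{i-j}$ at $(l,k)$, and constants on the diagonal. Its modules affect no other column of $X$. So the masks can supply all off-diagonal entries, and constant $\psi_k$ at the sinks can correct the diagonal. Write each $\psi_i$ as a difference $\phi_i-\bar\phi_i$ of positive constants.

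All modules are nonzero elements of $\F$, so P1--P3 hold. Moreover,
\[
\det(I-G)=\det(I-\bar G)=\prod_{i\in\mc L}(1-x_i)
\]
has no zeros in $|z|\ge1$, so P4 holds. The data are equal by Lemma~\ref{lem:basic}.
\end{proof}

\section{Identifiability and Hilbert's tenth problem}\label{sec:main}

The graph $\mc G(\Sigma)$ lets us impose polynomial equations, require that some unknowns are stable, and require that one unknown is all-pass. We now show that this suffices to define the integers. The tool is the elliptic curve $E:s^2=t^3-1$. As $E$ has genus one, every solution $(t,s)$ in rational functions is constant. The following lemma is proved in Appendix~\ref{app:int}.

\begin{lemma}\label{lem:int}
\begin{enumerate}[label=(\alph*)]
\item Let $b,f,g\in\R(z)$ with $b$ nonconstant, and let $\lambda\ge1$ be real. Suppose that $f^3-1=(b^3-1)g^2$, and that $f=b$ and $g=\lambda$ at every zero of $b^3-1$ on the Riemann sphere. Then $\lambda$ is an integer.
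\item For each odd integer $\lambda\ge3$ there are $f_\lambda,g_\lambda\in\R(t)$ with $f_\lambda^3-1=(t^3-1)g_\lambda^2$, such that $f_\lambda-t$ and $g_\lambda-\lambda$ are nonzero functions that vanish at the cube roots of unity.
\end{enumerate}
\end{lemma}

Part (a) needs control at \emph{all} zeros of $b^3-1$, whereas stability says nothing about points inside the unit disc. The all-pass property closes this gap, because it places these zeros on the unit circle.

Let $F$ be an integer polynomial in $k$ variables. We write down equations in which $\kappa$ abbreviates $b^3-1$ and the unknowns named $L_j$ are marked. The first group is
\begin{equation}\label{eq:D1}
b=KL_0,\qquad y_1^2=K^3-1,\qquad(b^2-1)y_2=1.
\end{equation}
For each $\lambda$ among the $2k$ unknowns $\lambda_1,\lambda_1',\dots,\lambda_k,\lambda_k'$, take fresh unknowns $y_3,f,g,L_1,\dots,L_4$ and impose
\begin{equation}\label{eq:D2}
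\begin{aligned}
y_3^2&=\lambda^3-1,&\qquad(f-b)(L_0+\kappa L_1)&=\kappa L_2,\\
f^3-1&=\kappa g^2,&(g-\lambda)(L_0+\kappa L_3)&=\kappa L_4.
\end{aligned}
\end{equation}
The last group is
\begin{equation}\label{eq:D3}
\varepsilon_j^2=\varepsilon_j\quad(j=1,\dots,k),\qquad F(\lambda_1-\lambda_1'+\varepsilon_1,\dots,\lambda_k-\lambda_k'+\varepsilon_k)=0.
\end{equation}
Let $\Sigma_F$ be the system obtained from \eqref{eq:D1}--\eqref{eq:D3} by Lemma~\ref{lem:normal}.

\begin{lemma}\label{lem:dioph}
The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $F$ has an integer root.
\item $\Sigma_F$ has a standard solution.
\item $\Sigma_F$ has a solution with stable marked unknowns and $x_1x_1^*=1$.
\item $\Sigma_F$ has a solution with marked unknowns in $\F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly (ii) implies (iii) and (iv). Assume (iii) or (iv), and consider the corresponding solution of \eqref{eq:D1}--\eqref{eq:D3}. The unknown $K$ and each $\lambda$ are first coordinates of points of $E$ over $\R(z)$. So they are real constants, and they are at least one.

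We claim that $b$ is nonconstant and that no marked unknown has a pole at a zero of $\kappa$. In case (iii), $b=KL_0$ is stable and all-pass, and it is nonconstant because $b^2\ne1$. The maximum principle gives $|b|<1$ on $|z|>1$, including $\infty$. Then $bb^*=1$ gives $|b|>1$ on $|z|<1$. So all zeros of $\kappa$ lie on the unit circle, where stable functions are finite. In case (iv), $b$ is a nonzero element of $\F$. It is thus nonconstant and has a pole at $z=0$, which is the only possible pole of a marked unknown. This proves the claim.

At a zero of $\kappa$ we have $L_0=b/K\ne0$, so \eqref{eq:D2} gives $f=b$ and $g=\lambda$ there. By Lemma~\ref{lem:int}(a) each $\lambda$ is an integer, and \eqref{eq:D3} gives (i).

Now assume (i). Write each coordinate of a root as $\lambda-\lambda'+\varepsilon$ with odd $\lambda,\lambda'\ge3$ and $\varepsilon\in\{0,1\}$. Take $b=\zeta^2$ and $L_0=b/K$ with a real $K\ge1$. In \eqref{eq:D2} take $f=f_\lambda(b)$ and $g=g_\lambda(b)$. By Lemma~\ref{lem:int}(b),
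\[
f_\lambda-t=(t^3-1)P/R
\]
for real polynomials $P\ne0$ and $R$, with $R$ coprime to $t^3-1$. Choose polynomials $U,V$ with $RU=1+(t^3-1)V$. Then $U\ne0$, and adding $t^3-1$ to $U$ if necessary ensures that $V\ne0$. The nonzero functions
\[
L_1:=L_0V(b),\qquad L_2:=L_0P(b)U(b)
\]
satisfy their equation in \eqref{eq:D2}. Construct $L_3,L_4$ from $g_\lambda-\lambda$ in the same way. Each marked unknown is $1/K$ times a fixed element of $\zeta^2\R[\zeta]$. For large $K$ they all have modulus less than one on $|z|\ge1$. The equations for $y_1,y_2,y_3$ are solvable, so Lemma~\ref{lem:normal} gives (ii).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
From an integer polynomial $F$ one can compute a network with exactly one unexcited node, whose only cycles are vertex-disjoint cycles of length two, such that the following holds.
\begin{enumerate}[label=(\alph*)]
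\item If $F$ has no integer root, the network is identifiable for $\mc S_{\rm diag}$.
\item If $F$ has an integer root, there are two admissible models with $G\ne\bar G$ and equal data, whose modules lie in $\F$ and whose spectra are white and diagonal.
\end{enumerate}
Consequently, identifiability for $\mc S_{\rm diag}$ is undecidable for networks with one unexcited node. It remains so if the spectra are required to be white, if the modules are required to be strictly proper, or both.
\end{theorem}

\begin{proof}
Take $\mc G(\Sigma_F)$. If it is not identifiable for $\mc S_{\rm diag}$, Lemma~\ref{lem:sound} provides a solution of $\Sigma_F$ with $x_1x_1^*=1$. By Lemma~\ref{lem:core}(a) its marked unknowns are products of two modules, so they are stable by P4. Then $F$ has an integer root by Lemma~\ref{lem:dioph}. This proves (a). Part (b) follows from Lemmas~\ref{lem:dioph} and~\ref{lem:complete}. Each restricted model class contains the two models of (b). A decision procedure for any of these classes would therefore solve Hilbert's tenth problem.
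\end{proof}

\begin{remark}
The two models in (b) differ in $G_{c_0u}$. So it is equally undecidable whether one given module is determined by the data, or whether all modules leaving a given node are. The latter is the second problem solved in \cite{WTC} under full excitation.
\end{remark}

\begin{corollary}
Consider networks with one unexcited node and the class $\mc S_{\rm diag}$.
\begin{enumerate}[label=(\alph*)]
\item There is no computable function $d$ such that every non-identifiable network on $n$ nodes has two models that witness this and have entries of degree at most $d(n)$.
\item If ZFC set theory is consistent, then some network is identifiable although ZFC does not prove this.
\end{enumerate}
\end{corollary}

\begin{proof}
For fixed degrees, the existence of two such models is a first-order statement about their real coefficients. A computable bound would thus make identifiability decidable, which proves (a). By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is an $F$ for which ZFC proves that $F$ has an integer root exactly when ZFC is inconsistent. Part (b) follows from Theorem~\ref{thm:main} and G\"odel's second incompleteness theorem.
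\end{proof}

In \cite{WVD}, the noise model is part of what has to be identified. Under that requirement, exciting every node does not restore decidability. The proof is in Appendix~\ref{app:joint}.

\begin{theorem}\label{thm:joint}
Joint identifiability for $\mc S_{\rm diag}$ is undecidable for networks with $\mc B=\mc V$, even among those that are identifiable.
\end{theorem}

\section{Comparison to identifiability based on transfer matrices}\label{sec:comparison}

The definitions in \cite{HGB,WTC,BGH} use the transfer matrix alone. This corresponds to the class $\mc S_{\rm all}$. Indeed, for admissible $G$ the matrix $\Phi=(I-G)(I-G)^*$ is a spectrum with $X\Phi X^*=I$. Identifiability for $\mc S_{\rm all}$ is therefore equivalent to the implication
\begin{equation}\label{eq:transfer}
XB=\bar XB\ \Longrightarrow\ G=\bar G
\end{equation}
for all admissible $G$ and $\bar G$.

\begin{theorem}\label{thm:corr}
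\begin{enumerate}[label=(\alph*)]
\item Identifiability for $\mc S_{\rm all}$ is decidable.
\item For acyclic networks with one unexcited node it is $\forall\R$-complete, and hence coNP-hard.
\item If the modules are required to lie in $\F$, it is undecidable for networks with one unexcited node, cycles being allowed.
\end{enumerate}
\end{theorem}

\begin{proof}
If a pair $G,\bar G$ violates \eqref{eq:transfer}, then so does the constant pair $G(z_0),\bar G(z_0)$ for large real $z_0$, by Remark~\ref{rem:eval}. Non-identifiability is thus an existential statement about real matrices $G,\bar G,T,\bar T$. This proves (a).

For acyclic graphs P3 holds automatically, so this statement has polynomial length and the problem lies in $\forall\R$. For hardness, apply Lemma~\ref{lem:normal} to equations of the forms \eqref{eq:etr}, with no marked unknowns and with $b$ not occurring. The graph $\mc G(\Sigma)$ is acyclic and is built in polynomial time. A real solution of the equations gives a standard solution of $\Sigma$, so the network is not identifiable by Lemma~\ref{lem:complete}. Conversely, if the network is not identifiable, Lemma~\ref{lem:sound}(a) gives a solution in $\R(z)$. Evaluating it at a real point that is not a pole gives a real solution. This proves (b).

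For (c), take $\mc G(\Sigma_F)$. Loop gains now lie in $\F$. By Lemmas~\ref{lem:core}(a), \ref{lem:sound}(a), \ref{lem:complete} and~\ref{lem:dioph}, a pair with modules in $\F$ violates \eqref{eq:transfer} exactly when $F$ has an integer root.
\end{proof}

By Remark~\ref{rem:eval}, statements (a) and (b) also hold for \eqref{eq:transfer} without P4. So for the exact model class of \cite{WTC}, removing one excitation turns a polynomial time problem into a $\forall\R$-hard one.

The proof also explains the contrast with Theorem~\ref{thm:main}. An identity between transfer matrices can be evaluated at one real point, which reduces the question to static gains. An identity between spectra links the values at $z$ and $1/z$, and for unknown diagonal spectra this link cannot be removed.

\section{Conclusions}\label{sec:conclusions}

We have asked whether the graph test for global identifiability in \cite{WTC} survives the loss of one excitation. The answer depends on what is known about the disturbances. If they are uncorrelated with known spectra, a small change to the test suffices. If they are arbitrarily correlated, the problem is decidable but $\forall\R$-hard. If they are uncorrelated with unknown spectra, it is undecidable. A general exact test in the last case must therefore restrict the graphs or the models, for instance by bounding the orders.

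Two cases remain open. The first is identifiability for $\mc S_{\rm diag}$ on acyclic graphs, since our construction uses cycles to express stability. The second is identifiability for $\mc S_{\rm all}$ with strictly proper rational modules, which lies between parts (a) and (c) of Theorem~\ref{thm:corr}.

\appendices

\section{Proof of Lemma \ref{lem:int}}\label{app:int}

We regard $E$ as a compact Riemann surface with the holomorphic differential $\omega=dt/s$. See \cite{Silverman} for the standard facts used here.

(a) Put $\kappa=b^3-1$. Since $b$ is nonconstant, $\kappa$ is not a square in $\mathbb C(z)$. The equation $s^2=\kappa$ thus defines a compact connected double cover $H$ of the sphere. It has two holomorphic maps to $E$, namely $\pi_1=(b,s)$ and $\pi_2=(f,sg)$. We first show that the holomorphic differential
\[
\eta:=\pi_2^*\omega-\lambda\pi_1^*\omega=\frac{df/g-\lambda\,db}{s}
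\]
vanishes. In this appendix the star denotes pullback.

The square $\eta^2=(df/g-\lambda\,db)^2/\kappa$ is a quadratic differential on the sphere. Because $\eta$ is holomorphic on $H$, its square is holomorphic away from the branch points of the cover and has at most simple poles at them. All branch points are zeros or poles of $\kappa$. Consider a zero of order $n$, with local coordinate $\theta$, and write
\[
b=\epsilon+\alpha\theta^n+O(\theta^{n+1}),\qquad\epsilon^3=1,\quad\alpha\ne0.
\]
There $f=\epsilon$ and $g=\lambda$, so the equation $f^3-1=\kappa g^2$ gives $f=\epsilon+\lambda^2\alpha\theta^n+O(\theta^{n+1})$. Hence $df/g-\lambda\,db=O(\theta^n)\,d\theta$, and $\eta^2$ vanishes to order at least $n$. In total, $\eta^2$ has at least $3\deg b$ zeros and at most $\deg b$ poles. A nonzero quadratic differential on the sphere has four more poles than zeros. Therefore $\eta=0$.

Let $\Lambda$ be the period lattice of $\omega$, and let $\varpi$ belong to a basis of $\Lambda$. Choose a loop in $E$, based at $(1,0)$, along which $\omega$ has integral $\varpi$. Lift it to a path in $H$ through the branched covering $\pi_1$. At both ends of this path we have $b=1$ and $s=0$, hence $f=1$ and $sg=0$. So $\pi_2$ also maps the path to a loop. As $\eta=0$, the integral of $\omega$ along that loop is $\lambda\varpi$. Thus $\lambda\varpi\in\Lambda$, and since $\lambda$ is real, it is an integer.

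(b) Multiplication by $\lambda$ on $E$ has the form $(t,s)\mapsto(f_\lambda(t),s\,g_\lambda(t))$ with $f_\lambda,g_\lambda\in\mathbb Q(t)$ and $\deg f_\lambda=\lambda^2$. This gives the required equation. It also shows that $f_\lambda\ne t$ and that $g_\lambda$ is nonconstant. For $\epsilon^3=1$ the point $(\epsilon,0)$ has order two, so it is fixed when $\lambda$ is odd. Hence $f_\lambda(\epsilon)=\epsilon$. The map multiplies $\omega$ by $\lambda$, so its derivative at a fixed point is $\lambda$. As $s$ is a local coordinate at $(\epsilon,0)$, this means that $g_\lambda(\epsilon)=\lambda$. \qed

\section{Proof of Theorem \ref{thm:joint}}\label{app:joint}

\emph{Construction.} Add four unknowns to $\Sigma_F$, tied by constraints (E) to $x_0,x_1,x_0,x_1$ respectively. Form the core, and call their variable nodes $n_1,\dots,n_4$. For $\nu=1,2$, add a new sink $\tilde d_\nu$ with in-neighbours $n_1,n_2$, and add the probes
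\[
(\{n_1,n_2\},\{d_\nu,\tilde d_\nu\})\qquad\text{and}\qquad\alpha_\nu:=(\{n_1,n_2,n_3,n_4\},\{d_\nu,\tilde d_\nu\}).
\]
If the first of these is silent, then $\alpha_\nu$ is silent exactly when
\begin{equation}\label{eq:alpha}
G_{d_\nu n_j}G_{n_j\alpha_\nu}+G_{d_\nu n_{j+1}}G_{n_{j+1}\alpha_\nu}=0\qquad(j=1,3).
\end{equation}
Put $\chi_j:=G_{n_j\alpha_1}/G_{n_j\alpha_2}$. If all probes are silent, it follows that
\begin{equation}\label{eq:chi}
\chi_1/\chi_2=\chi_3/\chi_4=x_1.
\end{equation}

Give each variable or loop node $j$ edges to two new sinks $j',j''$. Give each probe $\sigma$ an edge to a new sink $\sigma'$. For each probe $\sigma\notin\{\alpha_1,\alpha_2\}$, add two sinks $k_\sigma,l_\sigma$, both with in-neighbours $\sigma$ and $\alpha_1$. The following pairs of sinks are called \emph{watched}:
\begin{enumerate}[label=(W\arabic*)]
\item $\{j',l''\}$, where $j=l$ is a variable or loop node, or $j$ and $l$ are the two nodes of a loop;
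\item $\{\sigma',k\}$, where $\sigma$ is a probe and $k\in\mc Z_\sigma$;
\item the pairs $\{k_\sigma,l_\sigma\}$;
\item $\{n_1',n_3'\}$ and $\{n_2',n_4'\}$.
\end{enumerate}
Add one mask for every other pair of distinct sinks. Excite all nodes and measure the sinks.

Statement \eqref{eq:indep} holds, because row $j'$ eliminates each out-neighbour $j$ that is not a sink. Since $X=\bar X$ implies $X\Delta=0$, the network is identifiable. It fails to be jointly identifiable exactly when
\begin{equation}\label{eq:dep}
\sum_{i\in\mc V}\psi_iX_iX_i^*=0
\end{equation}
for some admissible $G$ and some rational $\psi_i=\psi_i^*$, not all zero, without poles on the unit circle. Indeed, given such $\psi_i$, one can take $\bar\phi_i$ to be a large constant and $\phi_i=\bar\phi_i+\psi_i$. We show that this happens exactly when $F$ has an integer root.

\emph{From \eqref{eq:dep} to a root.} Masks and sinks contribute nothing to watched entries. The entries (W4) give
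\begin{equation}\label{eq:W4}
\psi_{\alpha_1}\chi_1\chi_3^*=-\psi_{\alpha_2}=\psi_{\alpha_1}\chi_2\chi_4^*.
\end{equation}
Together with the entries (W3), this shows that $\psi_\sigma$ vanishes for all probes or for none. Suppose that it vanishes for all. Then the entries (W1) give $\psi_j=0$ for the variable nodes. They do so for the loop nodes too, because the $2\times2$ block of $T$ on a loop is nonsingular. Next, the entry of each mask shows that its $\psi$ is zero, and the diagonal shows the same for the sinks. This is a contradiction.

So $\psi_\sigma\ne0$ for all probes. By the entries (W2), all probes are silent. Equations \eqref{eq:chi} and \eqref{eq:W4} give $x_1x_1^*=1$. By Lemma~\ref{lem:core}(a), P4 and Lemma~\ref{lem:dioph}, $F$ has an integer root.

\emph{From a root to \eqref{eq:dep}.} Take a standard solution and choose the core modules by Lemma~\ref{lem:core}(b). Set $G_{\tilde d_\nu n_j}=G_{d_\nu n_j}$ for $j=1,2$, and make the four new probes silent with modules in $\F$. By \eqref{eq:alpha} we can arrange that $\chi_2=\chi_4=1$, so that $\chi_1=\chi_3=\zeta^2$. Give the module $\zeta$ to all remaining edges that do not leave a mask.

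Put $\psi_{\alpha_1}=1$, and $\psi_\sigma=-1$ for all other probes. For each variable or loop node $j$ put
\[
\psi_j:=-\sum_\sigma\psi_\sigma G_{j\sigma}G_{j\sigma}^*,
\]
where the sum runs over the probes. The entries (W1) of the sum in \eqref{eq:dep} then vanish, as no probe has edges to both nodes of a loop. The entries (W2) vanish by silence, and (W3) and (W4) vanish by direct substitution.

Consider an unwatched entry $(k,l)$ with $k\ne l$. The contribution so far has no poles on the unit circle. If it is zero, give the mask of $\{k,l\}$ the modules $\zeta$ and $\psi=0$. Otherwise write it as $P/R$ with $P,R\in\F$, where $R$ has no zeros on the unit circle. Give the mask the modules $P$ to $k$ and $R$ to $l$, and take $\psi=-1/(RR^*)$. This cancels the entries $(k,l)$ and $(l,k)$. Finally, choose $\psi_k$ at the sinks to cancel the diagonal. The matrix $G$ is admissible as in Lemma~\ref{lem:complete}, so \eqref{eq:dep} holds as required. \qed

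\end{document}
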